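\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}

\newcommand{\bs}[1]{\mathbf{#1}}
\newcommand{\s}{\bs s}
\newcommand{\h}{\bs h}
\newcommand{\A}{\bs A}
\newcommand{\C}{\bs C}
\newcommand{\F}{\bs F}
\newcommand{\G}{\bs G}
\newcommand{\M}{\bs M}
\newcommand{\W}{\bs W}
\newcommand{\X}{\bs X}
\newcommand{\eps}{\boldsymbol\epsilon}
\newcommand{\dom}{\mathcal S}
\newcommand{\loc}{\mathcal C}
\newcommand{\Par}{\mathcal P}
\newcommand{\lags}{\mathcal H}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MDI}{MDI}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\diag}{diag}

\title{Sharp worst-case limits of sub-domain methods for separating\\ non-stationary Gaussian fields on a grid}
\author{Claude}
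\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial non-stationary source separation (SNSS) recovers latent random fields from a linear mixture by cutting the domain into sub-domains and jointly diagonalizing kernel-weighted covariance matrices computed in each of them. Muehlmann, Bachoc and Nordhausen, who introduced it, used rectangles and suggested that irregular sub-domains might do better. We determine, up to constants, what the best choice achieves in the worst case. We consider a fixed number $p$ of Gaussian sources on $n$ points of a $d$-dimensional grid, with dependence range $R$ and with well-conditioned, well-separated covariance matrices. The partition and the finitely supported kernels may be tailored to the true covariances, but not to the data, and the number of matrices is arbitrary but bounded as $n\to\infty$. With $D=(R+1)^d$ and $K>p(p-1)/2$ sub-domains, the asymptotic squared error of the best estimator based on these matrices has worst-case order
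\[
\frac1n\cdot\frac{D}{\log\min(K,D)+\sqrt{\min(\log K,D)}},
\]
whereas unrestricted weights give order $1/n$. Thus no partition avoids a loss of order $R^{d/2}$, even for two sources, and reaching this floor takes $\exp(\Theta(R^d))$ sub-domains. The lower bound comes from one explicit periodic model and covers every function of the matrices. The upper bound is attained by SNSS.sjd with rescaled matrices.
\end{abstract}

\section{Introduction}

Multivariate spatial data are much easier to model when they can be written as a linear mixture of independent univariate fields. Spatial blind source separation looks for such a representation by jointly diagonalizing local covariance matrices, in which two observations at $\s$ and $\s'$ receive a weight $f(\s-\s')$ \cite{NOFR,BGNRV}. A weight that depends only on the lag suits stationary fields. For non-stationary fields, Muehlmann, Bachoc and Nordhausen \cite{MBN} adapted an idea from time series \cite{CC}: split the domain into $K$ disjoint sub-domains and compute the matrices separately in each. They proposed three estimators, SNSS.sd, SNSS.jd and SNSS.sjd, the last being the most general, and characterized when a given partition and given kernels identify the sources. Among their open directions are large-sample theory and the use of irregular sub-domains. Matrices of the same kind have since been used for stationary subspace analysis \cite{SNPR}.

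The available theory does not say how good the best partition is. Limiting distributions are known for particular estimators, in the stationary spatial case \cite{BGNRV} and for time series cut into blocks of fixed length \cite{BMNV}. Likelihood methods for changing variances are developed in \cite{PC}. Yeredor \cite{Y} gives the Cram\'er--Rao bound for Gaussian sources with general covariances, together with optimal estimators whose weights are unrestricted. In information theory, the loss from partitioning a sample space into $K$ cells is studied in \cite{BNOP,PJL}. That loss disappears as the partition is refined. We are not aware of an earlier bound on the accuracy of SNSS that holds for all partitions and kernels.

We show that for SNSS the loss does not disappear. The reason is that one partitions locations, while covariances belong to pairs of locations. Suppose that each location interacts with about $D$ neighbors, and that a sub-domain contains $q$ locations of such a neighborhood. These locations take part in about $qD$ covariances. At most $q^2$ of them lie inside the sub-domain, and those with the same lag are added up. Hence only about $\min(q^2,D)$ numbers survive, a fraction of order at most $D^{-1/2}$.

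This count ignores that the partition may be adapted to the covariances, and that one sub-domain must serve many neighborhoods. Taking both effects into account leads to the function
\begin{equation}\label{eq:psi}
\psi(K,D,\lambda)=\log\min(K,D)+\sqrt{\min(\log K,\lambda)},\qquad \psi(K,D)=\psi(K,D,D).
\end{equation}
We prove that $D/\psi(K,D)$ is the exact worst-case order of the asymptotic risk when $K>p(p-1)/2$. The setting is that of well-conditioned, well-separated Gaussian sources of finite range on a grid, with deterministic partitions and a bounded number of matrices. The proof of the upper bound borrows two combinatorial ideas. One is the method of Erd\H os and Spencer \cite{ES} for finding small unbalanced sets in a signed graph, of which we prove a weighted version. The other is the use of sets with few repeated differences, as in Sidon's problem \cite{ET}.

Section~\ref{sec:model} fixes the model and the class of methods. Section~\ref{sec:results} states the lower bound, the matching upper bound and their versions for isotropic kernels. Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the appendix.

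\section{A finite-range non-stationary source separation model}\label{sec:model}

The sample locations are $\loc=\{1,\dots,N\}^d$, and all limits are taken as $n=N^d\to\infty$. We identify a sub-domain with the set of sample locations in it. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, $\|\cdot\|$ for the Euclidean and spectral norms, and $I(\cdot)$ for an indicator. Throughout, $d\ge1$, $p\ge2$, $B\ge1$ and $\delta>0$ are fixed. Positive constants $c,C$ may depend on these four numbers, but never on $R$ or $K$.

\begin{defn}[SNSS model of range $R$]\label{def:model}
Let $R\ge1$ be an integer. We observe $\bs x(\s)=\A\bs z(\s)+\bs b$ for $\s\in\loc$, where $\A$ is an invertible $p\times p$ matrix and $\bs b\in\mathbb R^p$. The components of $\bs z$ are independent centered Gaussian fields. Their $n\times n$ covariance matrices $\C_1,\dots,\C_p$ are scaled to have trace $n$ and satisfy, for all large $n$,
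\begin{description}
\item[(Range)] $\C_j(\s,\s')=0$ if $\|\s-\s'\|_\infty>R$,
\item[(Conditioning)] all eigenvalues of $\C_j$ lie in $[1/B,B]$,
\item[(Separation)] $\|\C_i-\C_j\|_F^2\ge\delta n$ for $i\ne j$.
\end{description}
\end{defn}

We put $D=(R+1)^d$ and $\lags=\{\h\in\Z^d:\|\h\|\le\sqrt d\,R\}$, so that all covariances vanish at lags outside $\lags$. The local covariance matrix of a sub-domain $\dom$ and a kernel $f$ is
\[
\hat\M_{\dom,f}=\frac1{|\dom|}\sum_{\s,\s'\in\dom}f(\s-\s')\,(\bs x(\s)-\bar{\bs x})(\bs x(\s')-\bar{\bs x})^\top .
\]
The kernel $f_0(\h)=I(\h=\bs 0)$ gives the ordinary covariance matrix. The \emph{joint diagonalization estimator} of matrices $\hat\M_1,\dots,\hat\M_m$ is a matrix $\hat\W$ that maximizes $\sum_a\|\diag(\W\hat\M_a\W^\top)\|_F^2$ subject to $\W\hat\M_{\loc,f_0}\W^\top=\bs I_p$. SNSS.sjd is this estimator for the matrices $\hat\M_{\dom_k,f_l}$. The criterion involves only their symmetric parts, so all kernels are taken to be even.

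\begin{defn}[Design]\label{def:design}
A design with $K$ sub-domains consists of
\begin{description}
\item[(Partition)] for each $n$, a deterministic partition $\Par$ of $\loc$ into at most $K$ non-empty sets $\dom_k$ of any shape,
\item[(Kernels)] finitely many kernels $f_1,\dots,f_L$ that do not depend on $n$, each of which has finite support in $\Z^d$ or is a Gauss kernel $\exp(-\alpha\|\h\|^2)$ with $\alpha>0$.
\end{description}
If a Gauss kernel is used, we require $\liminf\min_k|\dom_k|/n>0$. An estimator is based on the design if, for each $n$, it is a measurable function of $\hat\M_{\loc,f_0}$ and the matrices $\hat\M_{\dom_k,f_l}$.
\end{defn}

The design and the function may depend on $\C_1,\dots,\C_p$. The definition covers the three estimators and the three kernel families of \cite{MBN}, as well as weighted and non-orthogonal joint diagonalization. As in \cite{MBN}, accuracy is measured by the minimum distance index \cite{INOO},
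\[
\MDI(\hat\W\A)=(p-1)^{-1/2}\inf_{\bs J}\|\bs J\hat\W\A-\bs I_p\|_F ,
\]
where $\bs J$ runs over the matrices with exactly one non-zero entry in each row and column. For given latent covariances the asymptotic risk is
\[
\Risk(\hat\W)=\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \sup_{\A,\bs b}\ \E\min\{t,\ n\MDI^2(\hat\W\A)\}.
\]
For affine equivariant estimators, including those of \cite{MBN}, the expectation is the same for all $\A$ and $\bs b$.

\section{Limits of SNSS methods}\label{sec:results}

\subsection{What a partition retains}

Call two lags \emph{equivalent} if they agree up to sign. Given a partition $\Par$, let $E_{k,\h}$ be the set of ordered pairs $(\s,\s')\in\dom_k^2$ whose lag $\s-\s'$ is equivalent to $\h$. We call the distinct non-empty sets of this form the \emph{classes} of $\Par$. They are disjoint. Their indicator matrices span the space $\mathcal V(\Par)$ of all matrices that are given by some kernel within each sub-domain and vanish between sub-domains. The squared norm of the projection of a symmetric matrix $\G$ on this space is
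\begin{equation}\label{eq:Delta}
\Delta(\Par,\G)=\sum_{\text{classes }E}\frac1{|E|}\Big(\sum_{(\s,\s')\in E}\G(\s,\s')\Big)^2
=\max_{\F\in\mathcal V(\Par)}\big\{2\langle\F,\G\rangle-\|\F\|_F^2\big\}.
\end{equation}
By \cite[Proposition 3]{MBN}, SNSS.sjd is identifiable for suitable kernels exactly when $\Delta(\Par,\C_i-\C_j)>0$ for all $i\ne j$. The first proposition shows that the size of $\Delta$ governs the risk.

\begin{prop}\label{prop:risk}
Consider a model as in Definition~\ref{def:model} and let $\gamma>0$.
\begin{description}
\item[(1)] Let $\F_1,\dots,\F_m$ be orthonormal symmetric $n\times n$ matrices, with $m$ bounded, such that
\[
\liminf n^{-1}\sum_a\langle\F_a,\C_i-\C_j\rangle^2\ge\gamma\quad\text{for all }i\ne j.
\]
Then the joint diagonalization estimator of the matrices
\[
\hat\M_a=n^{-1/2}\sum_{\s,\s'\in\loc}\F_a(\s,\s')(\bs x(\s)-\bar{\bs x})(\bs x(\s')-\bar{\bs x})^\top
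\]
has risk at most $4pB^4/\gamma$.
\item[(2)] If a design satisfies $\limsup\Delta(\Par,\C_1-\C_2)/n<\gamma$, then every estimator based on it has risk at least $1/(64pB^2\gamma)$.
\end{description}
\end{prop}

Part (1) supplies a benchmark in the spirit of \cite{Y}. Take for the $\F_a$ an orthonormal basis of the span of the differences $\C_i-\C_j$. Then at most $p-1$ matrices give risk at most $4pB^4/\delta$, whatever the range. Any growth of the risk with $R$ is therefore caused by the restriction to sub-domains and kernels.

Part (1) also applies to the normalized indicator matrices of the classes. This amounts to rescaling the matrices in SNSS.sjd, much as is done for stationary fields in \cite{MBNY}.

\begin{defn}[Rescaled SNSS.sjd]\label{def:rescaled}
Given $\Par$, use as kernels the indicators of the equivalence classes of lags in $\lags$. Omit the matrices with empty $E_{k,\h}$, multiply each of the others by $|\dom_k|/\sqrt{n|E_{k,\h}|}$, and compute their joint diagonalization estimator.
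\end{defn}

Rectangles can fail already for $R=1$. Let $\G(\s,\s+\bs e_1)=\G(\s+\bs e_1,\s)=(-1)^{s_1}/4$, let all other entries be zero, and put $\C_j=\bs I_n+(j/p)\G$. Every partition into $K$ axis-parallel rectangles has $\Delta(\Par,\G)\le KN^{d-1}=o(n)$, so the risk is infinite by part (2). Irregular sub-domains repair this example. The next one resists all shapes.

\subsection{A model that is hard for every partition}

\begin{defn}[Cyclic sign model]\label{def:hard}
Let $Q=\{0,\dots,R\}^d$. List as $\eps_0,\dots,\eps_{\nu-1}$ all symmetric matrices indexed by $Q$ that have zero diagonal, off-diagonal entries $\pm1$ and spectral norm at most $8\sqrt D$. Tile $\Z^d$ by the blocks $Q+(R+1)\bs u$, $\bs u\in\Z^d$. Let $\G^*$ be block diagonal, equal to $\eps_{u_1\bmod\nu}/(16\sqrt D)$ on block $\bs u$. Restrict it to $\loc$ and put $\C_j=\bs I_n+(j/p)\G^*$.
\end{defn}

These sources have unit variance everywhere and periodic covariance functions.

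\begin{prop}\label{prop:lower}
The cyclic sign model satisfies Definition~\ref{def:model} with $B=2$ and $\delta=1/(1024p^2)$. In this model, for every $K\ge2$, every design with $K$ sub-domains and every estimator $\hat\W$ based on it,
\[
\Risk(\hat\W)\ge c\,\frac{D}{\psi(K,D)}\ge\frac c2\,R^{d/2},
\]
where $c>0$ depends only on $d$ and $p$.
\end{prop}

The same model serves for all $K$, and the bound does not involve the number of kernels.

\subsection{Sub-domains that attain the bound}

Up to a constant, no model is harder than the cyclic sign model.

\begin{prop}\label{prop:upper}
For every model as in Definition~\ref{def:model} and every $K>p(p-1)/2$, there are partitions into at most $K$ sub-domains, depending on $\C_1,\dots,\C_p$, for which rescaled SNSS.sjd satisfies
\[
\Risk(\hat\W)\le C\,\frac{D}{\psi(K,D)}.
\]
\end{prop}

Hence, for $B\ge2$ and $\delta\le1/(1024p^2)$, the worst-case risk of the best design and estimator has order $D/\psi(K,D)$. For $p=2$ this holds for all $K\ge2$. There are four regimes.

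\begin{center}
\begin{tabular}{lcccc}
\toprule
Sub-domains & $K\le D$ & $D\le K\le e^{(\log D)^2}$ & $e^{(\log D)^2}\le K\le e^{D}$ & $K\ge e^D$\\
\midrule
Order of the risk & $D/\log K$ & $D/\log D$ & $D/\sqrt{\log K}$ & $\sqrt D$\\
\bottomrule
\end{tabular}
\end{center}

In the first two regimes, the sub-domains are built from sets on which the entries of $\C_i-\C_j$ have an unusually large sum. In the last two, they are built from sparse sets in which a lag typically occurs only once. Distant copies of such a set are placed in the same sub-domain when they carry similar covariances.

\subsection{Isotropic kernels}

The ball, ring and Gauss kernels of \cite{MBN} depend only on $\|\h\|$. For such kernels we call two lags equivalent when they have the same length. Definition~\ref{def:rescaled} then uses $f_0$ and thin ring kernels.

\begin{prop}\label{prop:iso}
Let $d\ge2$ and allow only isotropic kernels.
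\begin{description}
\item[(1)] In the setting of Proposition~\ref{prop:lower}, $\Risk(\hat\W)\ge cD/\psi(K,D,R^2)$.
\item[(2)] In the setting of Proposition~\ref{prop:upper}, for every $\varepsilon>0$ one can achieve $\Risk(\hat\W)\le C_\varepsilon D/\psi(K,D,R^{2-\varepsilon})$.
\end{description}
\end{prop}

For arbitrarily large $K$ the worst-case risk with isotropic kernels is thus $R^{d-1+o(1)}$. In the plane, anisotropic kernels do not improve the exponent. For $d\ge3$ they lower it from $d-1$ to $d/2$.

\section{Conclusion}\label{sec:conclusion}

Irregular sub-domains do help. They give a finite risk in every model of Definition~\ref{def:model}, which a bounded number of rectangles does not. Their benefit is nevertheless limited. In the plane, polynomially many sub-domains leave a worst-case risk of order at least $R^2/\log R$, and no fixed number brings it below order $R$. A better diagonalization algorithm cannot change this, because the information is already missing from the matrices. Weights that depend freely on both locations do remove the loss.

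These are worst-case statements. The correlations in the cyclic sign model change from one location to the next, and it would be useful to know the answer under a smoothness assumption. The partitions of Proposition~\ref{prop:upper} use the true covariances, so they show what tuning can achieve and are not a tuning procedure. Our results do not cover irregular sample locations, partitions chosen from the same data, or a number of matrices that grows with $n$ as in \cite{BMNV}.

\section*{Appendix}

The arguments are written so that they apply to both notions of equivalent lags. A kernel is always constant on equivalence classes. Let $\lambda$ be the number of equivalence classes that meet $\{-R,\dots,R\}^d$, and let $r$ be the largest size of an equivalence class in $\lags$. For equivalence up to sign, $\lambda\le2^dD$ and $r=2$.

Given a list of kernels $g_1,\dots,g_M$, put $g_0=0$. A \emph{labeling} of a set of locations is a map $\chi$ from it to $\{0,\dots,M\}$. It defines the symmetric matrix
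\[
\F_\chi(\s,\s')=g_{\chi(\s)}(\s-\s')\,I(\chi(\s)=\chi(\s')).
\]
We use the standard fact that a ball of radius $\varrho$ in $\mathbb R^m$, and likewise its boundary, has a $\varrho/4$-net of at most $9^m$ points. Finally, $\X$ denotes the $n\times p$ data matrix and $\bs H=\bs I_n-\bs 1\bs 1^\top/n$.

\begin{proof}[Proof of Proposition~\ref{prop:risk}(1)]
We use the usual linearization of joint diagonalization, see \cite{MINOTT,BGNRV}. By affine equivariance we may take $\A=\bs I_p$ and $\bs b=\bs 0$. Then $\hat\M_a=n^{-1/2}\X^\top\bs H\F_a\bs H\X$, where $\X$ has independent columns $\bs z_j\sim N(\bs 0,\C_j)$.

Put $d_{aj}=n^{-1/2}\langle\F_a,\C_j\rangle$. Bessel's inequality gives $\sum_ad_{aj}^2\le B^2$. Let $\bs N_a=\hat\M_a-\diag(d_{a1},\dots,d_{ap})$ and $\bs N_0=\hat\M_{\loc,f_0}-\bs I_p$. For symmetric $\F$ and $i\ne j$,
\begin{equation}\label{eq:var}
\E(\bs z_i^\top\F\bs z_j)^2\le B^2\|\F\|_F^2,\qquad \Var(\bs z_j^\top\F\bs z_j)\le2B^2\|\F\|_F^2 .
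\end{equation}
Since also $\|\bs H\C_j\bs H-\C_j\|_F\le3B$, the matrices $\bs N_0,\dots,\bs N_m$ are $O_P(n^{-1/2})$.

Every subsequence has a further subsequence along which $m$ is constant and the $d_{aj}$ converge. The limits separate every pair $i\ne j$. The orthogonal matrices that maximize the limiting criterion are therefore the signed permutations, as in \cite[Proposition 3]{MBN}. By compactness of the orthogonal group, every maximizer $\hat\W$ equals $\bs I_p+\bs E$ after a signed permutation of its rows, with $\bs E=o_P(1)$.

The matrices $\bs L_a=\hat\W\hat\M_a\hat\W^\top$ satisfy the first-order conditions $\sum_a(L_{a,ii}-L_{a,jj})L_{a,ij}=0$. Fix $i\ne j$ and put $e_a=d_{ai}-d_{aj}$. Up to terms $O_P(\|\bs E\|^2+1/n)$, the constraint and these conditions read
\[
\bs E+\bs E^\top+\bs N_0=\bs 0,\qquad \sum_ae_a\,(E_{ij}d_{aj}+E_{ji}d_{ai}+N_{a,ij})=0 .
\]
As $\liminf\sum_ae_a^2\ge\gamma$, it follows that $\bs E=O_P(n^{-1/2})$ and
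\[
E_{ij}=\frac{\sum_ae_aN_{a,ij}-N_{0,ij}\sum_ae_ad_{ai}}{\sum_ae_a^2}+O_P(1/n).
\]
By \eqref{eq:var}, orthonormality and the Cauchy--Schwarz inequality, the fraction has second moment at most $(B+B^2)^2/(n\sum_ae_a^2)$. Since $(p-1)\MDI^2(\hat\W)\le\sum_{i\ne j}E_{ij}^2/(1+E_{ii})^2$, the risk is at most $4pB^4/\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:risk}(2)]
Let $\theta=1/(2B\sqrt{n\gamma})$. We take $\bs b=\bs 0$ and compare $\A_0=\bs I_p$ with the rotation $\A_1$ by the angle $\theta$ in the first two coordinates. The risk is defined by an upper limit, so we may pass to subsequences freely. In particular we take the number of sub-domains to be constant.

\emph{A statistic that determines all matrices.} Choose $\varrho\ge\sqrt dR$ such that the finitely supported kernels vanish for $\|\h\|>\varrho$. There are boundedly many classes $E_{k,\h}$ with $\|\h\|\le\varrho$. Along a subsequence, the size of each is bounded or tends to infinity. The indicator matrices of the latter classes have bounded row sums. After normalization they are orthonormal and their spectral norms tend to zero.

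If there are Gauss kernels, we may assume that they are distinct. For each sub-domain $\dom_k$ we then add the tail matrices with entries $f_l(\s-\s')I(\|\s-\s'\|>\varrho)$ for $\s,\s'\in\dom_k$. Along a subsequence, $n^{-1}|\{\s:\s,\s+\h\in\dom_k\}|$ converges to some $\pi_k(\h)\le1$ for every $\h$, and $\pi_k(\bs 0)>0$. Cover $\loc$ by disjoint cubes of side $v$ and count the pairs of $\dom_k$ within cubes. The Cauchy--Schwarz inequality gives $\sum_\h\pi_k(\h)\ge\pi_k(\bs 0)^2v^d$ for every $v$, so $\pi_k(\h)>0$ for infinitely many $\h$. The Gram matrix of the tail matrices, divided by $n$, tends to
\[
\Big(\sum_{\|\h\|>\varrho}\pi_k(\h)f_l(\h)f_{l'}(\h)\Big)_{l,l'} .
\]
This limit is non-singular, because a non-trivial combination of distinct Gauss kernels is non-zero for all large $\|\h\|$. The tail matrices have bounded row sums, so their span has an orthonormal basis with spectral norms $O(n^{-1/2})$.

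Altogether we have orthonormal $\F_1,\dots,\F_m\in\mathcal V(\Par)$ with $\|\F_a\|\to0$. Let the columns of $\bs U$ be an orthonormal basis of the span of $\bs 1$, the vectors $\F_a\bs 1$, and the coordinate vectors of the locations that occur in the bounded classes. Then $\hat\M_{\loc,f_0}$ and all $\hat\M_{\dom_k,f_l}$ are functions of
\[
\bs T=(\X^\top\F_1\X,\dots,\X^\top\F_m\X,\ \bs U^\top\X).
\]
We view $\bs T$ as a vector in a Euclidean space, whose first $m$ factors consist of symmetric matrices. Along a subsequence its dimension is constant.

\emph{Normal approximation in total variation.} Under either hypothesis, $\operatorname{vec}\X=\boldsymbol\Sigma^{1/2}\boldsymbol\zeta$, where $\boldsymbol\zeta$ is standard normal and the eigenvalues of $\boldsymbol\Sigma$ lie in $[1/B,B]$. The inner product of $\bs T$ with $(\bs t,\bs u)=(\bs t_1,\dots,\bs t_m,\bs u)$ equals $\boldsymbol\zeta^\top\bs Q\boldsymbol\zeta+\boldsymbol\beta^\top\boldsymbol\zeta$, where
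\[
\bs Q=\boldsymbol\Sigma^{1/2}\Big(\sum_a\bs t_a\otimes\F_a\Big)\boldsymbol\Sigma^{1/2},\qquad
\boldsymbol\beta=\boldsymbol\Sigma^{1/2}\operatorname{vec}(\bs U\bs u).
\]
Writing $|\cdot|$ for the norm of this Euclidean space, we have
\[
|\bs t|/B\le\|\bs Q\|_F\le B|\bs t|,\qquad \|\bs Q\|=o(1)|\bs t|,\qquad |\bs u|^2/B\le\|\boldsymbol\beta\|^2\le B|\bs u|^2 .
\]
The variance of the inner product is $2\|\bs Q\|_F^2+\|\boldsymbol\beta\|^2$. Along a subsequence, the covariance of $\bs T$ thus converges to some $\boldsymbol\Gamma$ with eigenvalues at least $B^{-2}$. The limit is the same under both hypotheses, since the two matrices $\boldsymbol\Sigma$ differ by $o(1)$ in spectral norm.

Let $\omega_j$ be the eigenvalues of $\bs Q$ and $\beta_j$ the coordinates of $\boldsymbol\beta$ in its eigenbasis. The characteristic function of $\bs T-\E\bs T$ is
\[
\prod_j e^{-\mathrm i\omega_j}(1-2\mathrm i\omega_j)^{-1/2}\exp\Big(-\frac{\beta_j^2}{2(1-2\mathrm i\omega_j)}\Big).
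\]
It converges pointwise to that of $N(\bs 0,\boldsymbol\Gamma)$, because $\max_j|\omega_j|\to0$. Fix $\varepsilon>0$. For large $n$ we have $|\omega_j|\le\varepsilon|\bs t|$ for all $\bs t$ and $j$. By concavity of the logarithm, the modulus of the characteristic function is then at most
\[
(1+4\varepsilon^2|\bs t|^2)^{-1/(4B^2\varepsilon^2)}\exp\Big(-\frac{|\bs u|^2}{2B(1+4\varepsilon^2|\bs t|^2)}\Big).
\]
This is integrable in $(\bs t,\bs u)$ if $\varepsilon$ is small. Fourier inversion, dominated convergence and Scheff\'e's lemma show that $\bs T-\E\bs T$ converges to $N(\bs 0,\boldsymbol\Gamma)$ in total variation under both hypotheses.

\emph{Two-point bound.} The mean of $\X^\top\F_a\X$ is $\A\diag(\langle\F_a,\C_1\rangle,\dots,\langle\F_a,\C_p\rangle)\A^\top$. Its two values differ by $\sqrt2\sin\theta\,|\langle\F_a,\C_1-\C_2\rangle|$ in Frobenius norm. By Bessel's inequality, the two means of $\bs T$ are at distance at most $\theta\sqrt{2n\gamma}$ for large $n$. The total variation distance between the two laws of $\bs T$ is therefore at most $\frac B2\theta\sqrt{2n\gamma}+o(1)$, which is eventually below $1/2$.

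For orthogonal $\A$, the quantity $(p-1)\MDI^2(\hat\W\A)$ is the sum of the squared sines of the angles between the rows of $\hat\W$ and the columns of $\A$, under the best matching. A zero row contributes one. For large $n$, the first coordinate axis makes an angle of at least $\theta$ with the line spanned by each column of $\A_1$. Hence the events
\[
(p-1)\MDI^2(\hat\W\A_i)<\sin^2(\theta/2),\qquad i=0,1,
\]
are disjoint. One of them fails with probability at least $1/4$ under its own hypothesis. Since $n\sin^2(\theta/2)\to1/(16B^2\gamma)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\eps$ be uniformly distributed on all symmetric matrices indexed by $Q$ with zero diagonal and off-diagonal entries $\pm1$. For every symmetric $\F$,
\begin{equation}\label{eq:mgf}
\E\exp\langle\F,\eps\rangle\le\exp\|\F\|_F^2 .
\end{equation}
Hence $P(|\bs v^\top\eps\bs v|>4\sqrt D)\le2e^{-4D}$ for a unit vector $\bs v$. The spectral norm is at most twice the maximum of $|\bs v^\top\eps\bs v|$ over a $1/4$-net of the sphere. Thus $P(\|\eps\|>8\sqrt D)\le2\cdot9^De^{-4D}\le1/2$, and the list in Definition~\ref{def:hard} contains at least half of all sign matrices. Moreover $\|\G^*\|\le1/2$ and $\|\G^*\|_F^2/n\to(D-1)/(256D)\ge1/512$. This proves the first assertion.

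\emph{Reduction to one block.} Let $\Par$ have at most $K$ sub-domains. Write the kernels of the maximizer in \eqref{eq:Delta} for $\G^*$ as $g_k/(16\sqrt D)$, $k=1,\dots,K$. Define
\[
Y(\F)=2\langle\F,\eps\rangle-\|\F\|_F^2,\qquad \Phi(\eps)=\max_{\chi:Q\to\{0,\dots,K\}}Y(\F_\chi)\ge0 .
\]
In \eqref{eq:Delta}, entries that join different blocks contribute at most zero. Each entry contributes at most $\G^*(\s,\s')^2$, so the blocks cut by the boundary of $\loc$ contribute at most $o(n)$. A complete block carrying $\eps_j$ contributes at most $\Phi(\eps_j)/(256D)$. Each $\eps_j$ occurs on $(1+o(1))n/(D\nu)$ complete blocks. As $\Phi\ge0$ and the list contains at least half of all sign matrices,
\begin{equation}\label{eq:block}
\frac{\Delta(\Par,\G^*)}n\le\frac{1+o(1)}{128D^2}\E\Phi(\eps)+o(1),
\end{equation}
uniformly in $\Par$. We bound $\E\Phi(\eps)$ in three ways, each valid for all lists $g_1,\dots,g_K$.

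\emph{First bound.} By \eqref{eq:mgf}, $\E\exp(Y(\F)/4)\le1$. By Jensen's inequality, the maximum of $Y$ over $m$ fixed matrices has mean at most $4\log m$. Therefore
\begin{equation}\label{eq:b1}
\E\Phi(\eps)\le4D\log(K+1).
\end{equation}

\emph{Second bound.} Let $q=\sqrt{\log(K+1)}$. Each entry contributes at most one to $Y$. The level sets of $\chi$ with at most $q$ points thus contribute at most $qD$ in total. Relabel them by zero. The resulting labeling is determined by a partition of $Q$ and by the labels of at most $D/q$ of its parts. There are at most $D^D(K+1)^{D/q}$ such labelings, so
\begin{equation}\label{eq:b2}
\E\Phi(\eps)\le4D\log D+5D\sqrt{\log(K+1)} .
\end{equation}

\emph{Third bound.} Let $\Par'$ be the partition of $Q$ into the level sets of $\chi$. Then $Y(\F_\chi)\le\Delta(\Par',\eps)$, and
\[
\dim\mathcal V(\Par')\le\sum_{S\in\Par'}\min(|S|^2,\lambda)\le D\sqrt\lambda .
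\]
For a fixed $\Par'$, let $\bs Z$ be a standard normal element of $\mathcal V(\Par')$, independent of $\eps$. By \eqref{eq:mgf},
\[
\E e^{\Delta(\Par',\eps)/8}=\E e^{\langle\bs Z,\eps\rangle/2}\le\E e^{\|\bs Z\|_F^2/4}\le2^{D\sqrt\lambda/2}.
\]
Taking the maximum over at most $D^D$ partitions gives
\begin{equation}\label{eq:b3}
\E\Phi(\eps)\le8D\log D+3D\sqrt\lambda .
\end{equation}

Use \eqref{eq:b1} if $K\le D$, and the smaller of \eqref{eq:b2} and \eqref{eq:b3} otherwise. Then \eqref{eq:block} yields
\begin{equation}\label{eq:lowerfinal}
\limsup\Delta(\Par,\G^*)/n\le C\,\psi(K,D,\lambda)/D .
\end{equation}
Since $\C_2-\C_1=\G^*/p$ and $\lambda\le2^dD$, Proposition~\ref{prop:risk}(2) gives the first inequality. The second follows from $\psi(K,D)\le2\sqrt D$.
\end{proof}

Proposition~\ref{prop:upper} rests on two lemmas. The first says that a sparse random sum exceeds its standard deviation by a factor of order $\sqrt{\log(1/\rho)}$ on a part of the probability space of mass $\rho$, whatever its coefficients.

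\begin{lem}\label{lem:tilt}
Let $0<\rho\le2^{-20}$, $\ell=\frac12\log(1/\rho)$ and $\sigma=\sqrt{\rho\ell}$. Let $\xi_j$ be independent, equal to $1$ and to $-1$ with probability $\rho/2$ each, and zero otherwise. For every vector $\bs a$ there is a function $\phi$ of the $\xi_j$ with values in $[0,1]$ such that
\[
\E\phi\le\rho\qquad\text{and}\qquad\E\Big(\phi\sum_ja_j\xi_j\Big)\ge\rho\sigma\|\bs a\|/4 .
\]
\end{lem}

\begin{proof}
We may assume $\|\bs a\|=1$ and, by symmetry, $a_j\ge0$. Note that $\ell\ge1$ and $\rho\le\sigma\le1$. Put $X=\sum_ja_j\xi_j$ and
\[
Z=\prod_j\Big(1+a_j\sqrt{\ell/\rho}\,\big(I(\xi_j=1)-\rho/2\big)\Big).
\]
The factors are independent, positive and have mean one. Also $\E Z^2\le\prod_j(1+a_j^2\ell/2)\le\rho^{-1/4}$. Under the law with density $Z$, the $\xi_j$ are independent with means $a_j\sigma/2$ and second moments at most $\rho+\sigma/2$. Hence
\[
\E(ZX)=\sigma/2,\qquad \E(ZX^2)\le\sigma^2/4+\rho+\sigma/2\le2\sigma .
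\]
Take $\phi=\rho Z\,I(Z\le1/\rho)$, so that $\E\phi\le\rho$. We have $\E(Z\,I(Z>1/\rho))\le\rho\E Z^2\le\rho^{3/4}$. The Cauchy--Schwarz inequality gives
\[
\E(\phi X)\ge\rho\Big(\sigma/2-\sqrt{2\sigma\rho^{3/4}}\Big)\ge\rho\sigma/4,
\]
because $32\rho^{3/4}\le\sqrt\rho\le\sigma$.
\end{proof}

The second lemma solves the problem in one cube. It is essential that the list of kernels is chosen before the matrix $\G$, since the same list will be used in all cubes.

\begin{lem}\label{lem:local}
For $0<\eta\le1$ there are $V_0$ and $c_\eta>0$, depending only on $\eta$, with the following property. Let $T\subset\Z^d$ be a cube of $V\ge V_0$ points and let $M\ge1$. There are kernels $g_1,\dots,g_M$ supported in $\lags$ such that, for every symmetric matrix $\G$ on $T$ that vanishes at lags outside $\lags$, has rows of norm at most one and satisfies $\|\G\|_F^2\ge\eta V$, some labeling $\chi$ of $T$ gives
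\begin{equation}\label{eq:local}
2|\langle\F_\chi,\G\rangle|-\|\F_\chi\|_F^2\ge c_\eta\,\psi(M+1,V,V/r).
\end{equation}
\end{lem}

\begin{proof}
We give two constructions. Lists with fewer than $M$ entries are filled up with zero kernels, and the same kernel may appear under several labels.

\emph{First construction: unbalanced sets.} Put
\[
J=\min(M,\lfloor V^{1/4}\rfloor),\qquad m=\lfloor2^{-20}\eta V/J\rfloor,\qquad\rho=m/V .
\]
If $V_0$ is large, then $m\ge\sqrt V$ and $2^{-21}\eta\le J\rho\le2^{-20}\eta$. Let $\ell$ and $\sigma$ be as in Lemma~\ref{lem:tilt}, and let $\tau=\eta m\sigma/112$. Write $\G[S,S']$ for the sum of the entries of $\G$ over $S\times S'$, and $\G[S]=\G[S,S]$.

We claim that every $U\subset T$ with $|T\setminus U|\le\eta V/4$ contains a set $S$ with $|S|\le2m$ and $|\G[S]|\ge\tau$. The restriction of $\G$ to $U\times U$ has squared norm at least $\eta V/2$. Its row norms are at most one, so their sum is also at least $\eta V/2$. Draw $(\xi_\s)_{\s\in U}$ as in Lemma~\ref{lem:tilt}, and let $\phi_\s$ be the function that the lemma gives for row $\s$ of the restriction. Given the $\xi_\s$, put each $\s\in U$ into a random set $S_0$ with probability $\phi_\s$. With $S_\pm=\{\s:\xi_\s=\pm1\}$ we obtain
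\[
\E\big(\G[S_0,S_+]-\G[S_0,S_-]\big)\ge\eta m\sigma/8 .
\]
Let $\mu$ be the maximum of $|\G[S,S']|$ over subsets $S,S'$ of $U$ with at most $m$ points each, and let $u=|S_+|+|S_-|$. Cut $S_0$, $S_+$ and $S_-$ into parts of at most $m$ points. This shows that the random variable in the last display is at most $\mu(1+|S_0|/m)(2+u/m)$. Each of $\E|S_0|$, $\E u$ and $\Var u$ is at most $m$, and $\E|S_0|^2\le Vm$. Therefore $\E(|S_0|u)\le m^2+m\sqrt V\le2m^2$. It follows that $7\mu\ge\eta m\sigma/8$, that is, $\mu\ge2\tau$. The claim now follows from the identity
\[
2\G[S,S']=\G[S\cup S']+\G[S\cap S']-\G[S\setminus S']-\G[S'\setminus S].
\]

Since $2mJ\le\eta V/4$, we can apply the claim $J$ times, removing the set found at each step. Keep at least $J/2$ of these disjoint sets for which $\G[S]$ has a common sign. Give them distinct labels in $\{1,\dots,J\}$ and give all other points the label zero. Use the ball kernel $g_k(\h)=\tau I(\h\in\lags)/(4m^2)$ for every $k\le J$. The left side of \eqref{eq:local} is then at least
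\begin{equation}\label{eq:first}
\frac J2\cdot\frac{\tau^2}{4m^2}=\frac{\eta^2J\rho\,\ell}{8\cdot112^2}\ge c_\eta\log\min(M+1,V).
\end{equation}

\emph{Second construction: sparse sets.} Let $q$ be the largest integer with
\[
q^2\le\min\Big(\frac{\log M}5,\ \frac V{6r}\Big).
\]
If $q<\log V$, the square root in $\psi(M+1,V,V/r)$ is at most an absolute constant times $\log V$. It is always at most $2\log(M+1)$. In this case \eqref{eq:first} proves the lemma. We may therefore assume $q\ge\log V$. Then $\psi(M+1,V,V/r)$ is at most an absolute constant times $q$, and it suffices to make the left side of \eqref{eq:local} at least $c_\eta q$.

Let $S\subset T$ have $q$ points. Call an unordered pair of distinct points of $S$ \emph{isolated} if its lag lies in $\lags$ and no other pair of $S$ has an equivalent lag. The symmetric matrices on $S$ supported on the isolated pairs form a Euclidean space of dimension at most $q^2/2$. Each of them has the form $(g(\s-\s'))_{\s,\s'\in S}$ for a kernel $g$ supported in $\lags$. For each radius $\varrho=2^j/V$ with $1\le j\le\lceil2\log_2V\rceil$, take a $\varrho/4$-net of the ball of radius $\varrho$ in this space.

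Our list has one entry for each set $S$ and each point of its nets, namely the corresponding kernel. We add the two kernels $\pm\frac\eta2f_0$. Since $V\le e^q$, the length of the list is at most
\[
2+V^q\,3^{q^2}\lceil2\log_2V\rceil\le e^{5q^2}\le M .
\]

Suppose first that the diagonal of $\G$ has squared norm at least $\eta V/2$. Then $\sum_\s|\G(\s,\s)|\ge\eta V/2$. Label each $\s$ by $\pm\frac\eta2f_0$ according to the sign of $\G(\s,\s)$. The left side of \eqref{eq:local} is at least $\eta^2V/4\ge\eta^2q/4$.

Otherwise the off-diagonal part of $\G$ has squared norm at least $\eta V/2$. Choose $\lfloor V/q\rfloor$ disjoint subsets of $T$ with $q$ points each, uniformly at random. A given pair with lag in $\lags$ lies in one of them with probability at least $q/(4V)$. Among the other pairs with an equivalent lag, at most $2r$ share a point with it and at most $rV$ do not. Given that the pair lies in one of the sets, it thus fails to be isolated with probability at most
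\[
2r\,\frac qV+rV\Big(\frac qV\Big)^2\le\frac{3rq^2}V\le\frac12 .
\]
Let $\G_S$ be the restriction of $\G$ to the isolated pairs of $S$. Taking expectations shows that $\sum_S\|\G_S\|_F^2\ge\eta q/16$ for some choice of the sets.

The sets with $\|\G_S\|_F\le1/V$ contribute at most $1/V\le\eta q/32$ to this sum. Every other set has $1/V<\|\G_S\|_F\le\sqrt V$, so one of its nets contains a matrix $\F_S$ with $\|\F_S-\G_S\|_F\le\|\G_S\|_F/2$. Give the points of $S$ the label of this entry, and give all remaining points the label zero. Different sets receive different labels. Hence
\[
2\langle\F_\chi,\G\rangle-\|\F_\chi\|_F^2=\sum_S\big(\|\G_S\|_F^2-\|\F_S-\G_S\|_F^2\big)\ge\frac34\cdot\frac{\eta q}{32},
\]
where the sum runs over the sets with a non-zero label.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Put $\eta=\delta/(4B^2)$, $P=p(p-1)/2$ and $M=\lfloor(K-1)/P\rfloor\ge1$. For $i<j$ let $\G^{ij}=(\C_i-\C_j)/B$. Its spectral norm, and hence each of its row norms, is at most one. Moreover $\|\G^{ij}\|_F^2\ge4\eta n$.

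Place cubes of side $\kappa R$ periodically in $\Z^d$, separated by corridors of width $dR$. Call those contained in $\loc$ \emph{tiles}. A tile has $V=(\kappa R)^d$ points, and lags between different tiles lie outside $\lags$. Choose the integer $\kappa\ge2$, depending only on $d$ and $\eta$, so large that $V\ge V_0$ and that, for large $n$, all but $\eta n$ locations lie in a tile together with all points within distance $R$ in the maximum norm. Then $D\le V\le CD$.

The restrictions of $\G^{ij}$ to the tiles have total squared norm at least $3\eta n$. There are at most $n/V$ tiles, and each restriction has squared norm at most $V$. Hence at least $2\eta n/V$ of the restrictions have squared norm at least $\eta V$. Going through the pairs $i<j$ in turn, assign $\lfloor2\eta n/(VP)\rfloor$ such tiles to each pair, using no tile twice.

Apply Lemma~\ref{lem:local} to $\G^{ij}$ on each tile assigned to $(i,j)$. The tiles are translates of each other, so one list $g_1,\dots,g_M$ serves for all of them. For each pair keep at least half of its tiles, on which the inner product in \eqref{eq:local} has a common sign. For $1\le k\le M$, let $\dom_{ijk}$ consist of the points with label $k$ in the tiles kept for $(i,j)$. All remaining locations form one more sub-domain. After discarding empty sets we have a partition $\Par$ with at most $PM+1\le K$ parts.

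Fix $i<j$, and let $\F$ equal $\F_\chi$ on each tile kept for $(i,j)$ and zero elsewhere. Since $g_k$ vanishes at lags between different tiles, $\F(\s,\s')=g_k(\s-\s')$ for all $\s,\s'\in\dom_{ijk}$. Thus $\pm\F\in\mathcal V(\Par)$. By \eqref{eq:Delta} and \eqref{eq:local}, for large $n$,
\begin{equation}\label{eq:upperfinal}
\Delta(\Par,\C_i-\C_j)\ge c\,\frac nV\,\psi(M+1,V,V/r)\ge c'\,\frac nD\,\psi(K,D,D/r).
\end{equation}
The last step uses $M+1\ge\max(2,K/P)$.

Finally, apply Proposition~\ref{prop:risk}(1) to the normalized indicator matrices of the classes with lags in $\lags$. The other classes contribute nothing to $\Delta(\Par,\C_i-\C_j)$. The resulting estimator is rescaled SNSS.sjd, and $r=2$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iso}]
Proposition~\ref{prop:risk}, \eqref{eq:lowerfinal} and \eqref{eq:upperfinal} were proved for both notions of equivalence. Squared lengths of lags are integers, so now $\lambda\le dR^2+1$, and \eqref{eq:lowerfinal} gives (1).

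A positive integer $m$ has $O_\varepsilon(m^\varepsilon)$ representations as a sum of two squares, for every $\varepsilon>0$ \cite{HW}. Fixing all but two coordinates of a lag shows that $r\le C_\varepsilon R^{d-2+\varepsilon}$. Hence $D/r\ge R^{2-\varepsilon}/C_\varepsilon$, and \eqref{eq:upperfinal} gives (2).
\end{proof}

\end{document}
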